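# Non-standard Determiner Fuzzification Schemes: existence on arbitrary base sets and characterization of the $\mathcal F^A$ model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to rescaling of truth values, the probabilistic model $\mathcal F^A$ has been the only known Determiner Fuzzification Scheme (DFS) that does not induce min and max, and it is defined only on finite base sets. We prove that every continuous Archimedean t-norm is, for a suitable negation, the conjunction of a DFS on arbitrary base sets. The model $\mathcal F^A$ itself extends to infinite base sets. Łukasiewicz logic has a DFS that, on finite base sets, coincides with Zadeh's model for monotone unary quantitative quantifiers with linearly interpolated support functions. For the negation $1-x$ we give a sufficient condition and necessary conditions on a continuous Archimedean t-norm, which settle the Dombi, Yager, Schweizer–Sklar and Sugeno–Weber families. We then classify the finite DFSs that have a continuous conjunction and fulfill fuzzy argument insertion. Up to rescaling, $\mathcal F^A$ is the only Archimedean one. Finally, no DFS extending $\mathcal F^A$ to infinite base sets can keep fuzzy argument insertion or preserve all Ruspini partitions.

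## I. Introduction

In Glöckner's theory of fuzzy quantification [2], the meaning of a quantifier is specified on crisp sets, and a *Quantifier Fuzzification Mechanism* (QFM) carries it over to fuzzy sets. The mechanisms that satisfy six axioms of linguistic adequacy are called *Determiner Fuzzification Schemes* (DFSs). Each DFS induces its own fuzzy connectives, and the axioms do not prescribe them. Nevertheless, the models built in [2] are *standard*: they induce min and max.

The known exception is the model $\mathcal F^A$, which induces the product t-norm and is defined on finite base sets. It is described in [1], [3], [4] as the only known non-standard DFS. Díaz-Hermida, Matabuena and Vidal [1] show that for proportional quantifiers it converges, slowly, to Zadeh's model [5]. They also record that *fuzzy argument insertion* has been established for only two DFSs, $\mathcal F^A$ and Glöckner's $\mathcal M_{CX}$. Three questions remain. Do other fuzzy logics admit a DFS? Is there any non-standard DFS on infinite base sets? What singles out $\mathcal F^A$?

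Our main result answers the first two questions. It constructs a DFS on arbitrary base sets, with negation $1-x$, for each continuous Archimedean t-norm whose generator satisfies a convexity condition. The product and Łukasiewicz t-norms satisfy this condition, so rescaling yields every continuous Archimedean t-norm. The product scheme can be chosen to extend $\mathcal F^A$. The Łukasiewicz scheme can be chosen to agree with Zadeh's model on every finite base set, for monotone unary quantitative quantifiers interpolated linearly.

For the third question we classify the finite DFSs with continuous conjunction and fuzzy argument insertion. Up to rescaling, all of them arise by evaluating the formula of $\mathcal F^A$ in a semiring. The models $\mathcal F^A$ and $\mathcal M_{CX}$ are two members of this family, and $\mathcal F^A$ is its only Archimedean member.

Baldi and Fermüller [6] have studied the fuzzification of quantifiers within Łukasiewicz logic from a game-theoretic starting point. The DFS axioms impose a particular difficulty: the connectives must respect every classical implication between formulas without repeated variables. These are the linear inferences of proof theory [7]. The two simplest ones have been studied for t-norms as weak dominance [8] and dominance [9], [10], and our condition is of the same type as Tardiff's condition for dominance [9]. Our rounding argument counts variables against constraints, in the manner of Beck and Fiala [11]. The classification uses Aczél's theorem on means [12].

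Sections II and III present the framework. Section IV proves the existence theorem, and Section V treats Zadeh's model. Section VI contains the classification. Section VII shows which properties must be lost on infinite base sets. One technical proof is deferred to the Appendix.

## II. The fuzzy quantification framework

Let $\mathbf I=[0,1]$ and $\mathbf 2=\{0,1\}$. We identify the crisp and fuzzy subsets of $E$ with the points of $\mathbf 2^E$ and $\mathbf I^E$, and write $x_e$ for a membership grade. The axiom of choice is assumed.

**Definition 1** [2]**.** An $n$-ary *semi-fuzzy quantifier* on a base set $E\ne\varnothing$ is a map $Q:(\mathbf 2^E)^n\to\mathbf I$. A *fuzzy quantifier* is a map $(\mathbf I^E)^n\to\mathbf I$. A *QFM* $\mathcal F$ turns each semi-fuzzy quantifier $Q$ into a fuzzy quantifier $\mathcal F(Q)$ with the same arity and base set. A *finite* QFM is defined only for finite base sets.

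**Definition 2** [1], [3]**.** The finite QFM $\mathcal F^A$ is given by
$$\mathcal F^A(Q)(X_1,\dots,X_n)=\sum_{Y_1,\dots,Y_n}m_{X_1}(Y_1)\cdots m_{X_n}(Y_n)\,Q(Y_1,\dots,Y_n),\qquad m_X(Y)=\prod_{e\in Y}x_e\prod_{e\notin Y}(1-x_e).$$

A truth function of $k$ variables is a unary quantifier on $\{1,\dots,k\}$. Applying $\mathcal F$ to negation, conjunction and disjunction gives the *induced connectives* $N$, $T$ and $S$. They act pointwise on fuzzy sets.

Let $\pi_e$ be the quantifier that tests whether $e$ belongs to its argument. For $f:E'\to E$, put $\hat f(Y)=f(Y)$, and let $\hat{\mathcal F}(f)(X)$ be the fuzzy set with grade $\mathcal F(\pi_e\circ\hat f)(X)$ at $e$.

## III. The DFS axiomatic framework

For semi-fuzzy and fuzzy quantifiers alike, write $Q\square(\dots,X_n)=N(Q(\dots,N(X_n)))$ and $Q{\cup}(\dots,X_n,X_{n+1})=Q(\dots,S(X_n,X_{n+1}))$. On crisp arguments the inner operations are the usual complement and union.

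**Definition 3** [2]**.** A (finite) QFM is a (finite) *DFS* if it satisfies the conditions of Table I.

*Table I. The DFS axioms.*

| Axiom | Condition |
|---|---|
| Z-1 | $\mathcal F(Q)=Q$ on crisp arguments, if $n\le1$ |
| Z-2 | $\mathcal F(\pi_e)(X)=x_e$ |
| Z-3 | $\mathcal F(Q\square)=\mathcal F(Q)\square$, if $n>0$ |
| Z-4 | $\mathcal F(Q\cup)=\mathcal F(Q)\cup$, if $n>0$ |
| Z-5 | If $Q$ is nonincreasing in its last argument, so is $\mathcal F(Q)$ |
| Z-6 | $\mathcal F(Q\circ\times_i\hat f_i)=\mathcal F(Q)\circ\times_i\hat{\mathcal F}(f_i)$ for $f_1,\dots,f_n:E'\to E$, $E'\neq\varnothing$ |

### A. Properties derived from the axioms

We use the following results of [2, Ch. 4], also for finite DFSs, as in [1], [3].

- $N$ is a strong negation, $T$ is a t-norm, and $S$ is its $N$-dual.
- Z-1 holds for every arity, and $Q\le Q'$ implies $\mathcal F(Q)\le\mathcal F(Q')$.
- $\mathcal F$ commutes with external negation, with permutations, complements, unions and intersections of arguments, and with fixing an argument to a crisp set.

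Hence $\mathcal F(Q\circ\Psi)=\mathcal F(Q)\circ\tilde\Psi$ for each Boolean expression $\Psi$ without repeated variables, where $\tilde\Psi$ is evaluated with $N,T,S$. Taking $Q=\pi_e$ and comparing two expressions gives
$$T(x,S(y,z))\le S(T(x,y),z),\tag{1}$$
$$S(T(x,y),T(z,w))\le T(S(x,z),S(y,w)).\tag{2}$$
By (2) with $x=y$ and $z=w$, *the idempotents of $T$ are closed under $S$.*

Let $H_p(x,y)=\mathcal F(Q)(p)$, where $Q$ is the quantifier on $\{1\}$ with $Q(\{1\})=x$ and $Q(\varnothing)=y$.

**Lemma 4.** Let $\mathcal F$ be a (finite) DFS, let $Q$ be unary on $E$, and let $D\subseteq E$.

(a) Put $Q_D(Y_1,Y_2)=Q((Y_1\setminus D)\cup(Y_2\cap D))$. Then $\mathcal F(Q_D)(X_1,X_2)=\mathcal F(Q)(X)$, where $X$ equals $X_2$ on $D$ and $X_1$ elsewhere.

(b) $\mathcal F(Q\circ\sigma)(X)=\mathcal F(Q)(\sigma X)$ if $\sigma$ permutes the coordinates, or applies $N$ to the coordinates in $D$.

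(c) Suppose $e\notin Y$, and $X$ has grade $p$ at $e$ and equals the crisp set $Y$ elsewhere. Then $\mathcal F(Q)(X)=H_p(Q(Y\cup\{e\}),Q(Y))$.

**Proof.** For (a), use $\Psi=(Y_1\cap Y_3)\cup(Y_2\cap Y_4)$ and fix $Y_3=E\setminus D$, $Y_4=D$. In (b), permutations are covered by Z-2 and Z-6. The other case follows from (a) by complementing the second argument.

Constant quantifiers remain constant, by Z-1 and Z-5. So if $f:\{1\}\to E$ has value $e$, then $\hat{\mathcal F}(f)(p)$ has grade $p$ at $e$ and $0$ elsewhere. Now (c) follows by applying Z-4 and Z-6 to $Z\mapsto Q(\hat f(Z)\cup Y)$. ∎

### B. Additional properties

**Definition 5** [1], [2]**.** $\mathcal F$ fulfills *fuzzy argument insertion* if, for every $Q$ of arity $n>0$ and every fuzzy set $X_n$, it maps the semi-fuzzy quantifier $(Y_1,\dots,Y_{n-1})\mapsto\mathcal F(Q)(Y_1,\dots,Y_{n-1},X_n)$ to $\mathcal F(Q)(\cdot,\dots,\cdot,X_n)$. It *preserves Ruspini partitions* if $Q_1+\dots+Q_r=1$ implies $\mathcal F(Q_1)+\dots+\mathcal F(Q_r)=1$.

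An increasing bijection $\psi$ of $\mathbf I$ *rescales* $\mathcal F$ to the QFM with values $\psi^{-1}(\mathcal F(\psi\circ Q)(\psi\circ X_1,\dots,\psi\circ X_n))$. Rescaling conjugates the connectives by $\psi$. It preserves the axioms and fuzzy argument insertion.

### C. A criterion for the axioms

Fix a continuous t-norm $T$, the negation $1-x$, and the dual t-conorm $S$.

**Definition 6.** A *literal* of a coordinate $d$ is one of the functions $\omega_d$ (positive) and $1-\omega_d$ (negative). A *layer* is a map $\rho:\mathbf 2^D\to\mathbf 2^E$ in which each output coordinate is a disjunction or a conjunction of literals, and no input coordinate is used twice. Empty and infinite families of literals are allowed.

The fuzzy version $\tilde\rho:\mathbf I^D\to\mathbf I^E$ evaluates a disjunction as the supremum of its finite $S$-combinations. It evaluates a conjunction as the infimum of its finite $T$-combinations.

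A layer between finite sets is a composition of *elementary* layers: renaming coordinates, negating one, deleting one, adding a constant coordinate $0$, and replacing two coordinates by their disjunction. The fuzzy versions compose in the same way.

**Lemma 7.** Suppose numbers $\Phi(Q,x)\in\mathbf I$ are given for all (finite) sets $E$, all $Q:\mathbf 2^E\to\mathbf I$ and all $x\in\mathbf I^E$, such that:

(a) $\Phi(Q,x)=Q$ if $E=\varnothing$, and $\Phi(\mathrm{id},p)=p$ if $E$ has one element;

(b) $\Phi$ is nondecreasing in $Q$;

(c) $\Phi(1-Q,x)=1-\Phi(Q,x)$;

(d) $\Phi(Q\circ\rho,x)=\Phi(Q,\tilde\rho x)$ for every layer $\rho$.

Regard an $n$-ary quantifier on $E$ as a function on $\mathbf 2^{E\times\{1,\dots,n\}}$. Then $\mathcal F(Q)=\Phi(Q,\cdot)$ is a (finite) DFS that induces $1-x$, $T$ and $S$.

**Proof.** Every crisp point is the value of a layer defined on $\mathbf 2^\varnothing$, so (a) and (d) give Z-1. They also show that $\mathcal F$ maps a layer with one output to its fuzzy version. This gives Z-2, identifies the connectives, and shows that $\hat{\mathcal F}(f)$ is the fuzzy version of the layer $\hat f$. Then Z-3, Z-4 and Z-6 follow from (c) and (d).

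For Z-5, let $X_n\le X_n'$. By continuity, $X_n'=S(X_n,Z)$ for some fuzzy set $Z$. If $Q$ is nonincreasing in its last argument, then $Q\cup$ is at most the quantifier obtained from $Q$ by adding an unused argument. So (b) and (d) give $\mathcal F(Q)(\dots,X_n')\le\mathcal F(Q)(\dots,X_n)$. ∎

## IV. Existence of non-standard DFSs

Let $T$ be a continuous Archimedean t-norm. It has an additive generator [14], that is, a decreasing bijection $t:\mathbf I\to[0,M]$, with $M\le\infty$, such that $t(T(x,y))=\min(M,t(x)+t(y))$. The function $s(x)=t(1-x)$ generates the dual t-conorm $S$ in the same way. The change of scale
$$g=s\circ t^{-1}=t\circ s^{-1}$$
is a decreasing involution of $[0,M]$. We consider the following condition.

**(G)** The function $g$ is continuously differentiable on $(0,M)$, the function $h=-g'$ is positive and nonincreasing, and $z\mapsto\log h(e^z)$ is concave.

The Łukasiewicz t-norm has $h=1$, and the product has $h(\tau)=1/(e^\tau-1)$. Both satisfy (G).

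**Theorem 8.** Let $T$ be a continuous Archimedean t-norm.

(i) If (G) holds, there is a DFS on arbitrary base sets that induces $1-x$, $T$ and $S$.

(ii) For the product t-norm, this DFS can be chosen to coincide with $\mathcal F^A$ on finite base sets. On countable base sets it can moreover be chosen to give each Borel quantifier its expectation under the product measure defined by the membership grades.

(iii) If a finite DFS induces $1-x$ and $T$, then $g$ is convex and (2) holds.

(iv) Whether or not (G) holds, $T$ is the conjunction of a DFS on arbitrary base sets, for a suitable negation.

We first outline the construction. Lemma 7 allows us to split a coordinate into a disjunction or a conjunction, to weaken the quantifier, and to merge coordinates in a different way. We must show that no sequence of such operations forces a false inequality between truth values.

A finite sequence can be recorded as a system of inequalities in which each variable is produced once and consumed once. We prove that fuzzy solutions of such systems can be rounded to Boolean ones. We can then assign to each two-valued quantifier the best lower bound that these systems certify. A compactness argument extends the assignment to infinite base sets, and a Choquet integral extends it to semi-fuzzy quantifiers.

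### A. Rounding fuzzy solutions

**Definition 9.** A *balanced system* consists of finitely many variables and finitely many inequalities of the forms
$$a\le b,\qquad c\le S(a,b),\qquad S(a,b)\le c,\qquad T(a,b)\le c,\qquad c\le T(a,b).$$
The entries are variables or the constants $0,1$. In the whole system, each variable occurs at most once on a left-hand side and at most once on a right-hand side.

A variable is *initial* if it occurs on no right-hand side, and *final* if it occurs on no left-hand side. Raising a final variable preserves solutions.

**Lemma 10.** Assume (G). In a balanced system, let $\gamma$ be an initial variable or a constant, and let $\delta$ be a final variable or a constant. If the system has a solution in $\mathbf I$ with $\delta<\gamma$, then it has a solution in $\mathbf 2$ with $\delta<\gamma$.

**Proof.** We regard $\delta<\gamma$ as part of the system and use induction on the number $n$ of variables. The case $n=0$ is trivial. For $n>0$ it suffices to find a solution in which some variable is $0$ or $1$, since that variable can then be replaced by a constant. Suppose there is no such solution.

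*Step 1: counting occurrences.* Remove the constants inside $T$ and $S$ by the boundary laws, and discard the inequalities that always hold. The inequalities $1\le a$, $a\le0$, $1\le T(a,b)$ and $S(a,b)\le0$ do not occur, since they force a Boolean value. So the only non-strict inequalities that still contain a constant have the form $1\le S(a,b)$ or $T(a,b)\le0$. Each variable occurs on both sides, since otherwise it could be moved to $0$ or $1$.

Let $n_T$ and $n_S$ count the inequalities with three variable entries that contain $T$ and $S$, respectively. Let $n_2$ and $n_1$ count those with two variable entries and with one. Only the strict inequality can have one, so $n_1\le1$. We have
$$2n=3n_T+3n_S+2n_2+n_1.\tag{3}$$
Replacing every entry by its negation exchanges the two sides and exchanges $T$ with $S$. We may therefore assume $n_T\le n_S$.

*Step 2: feasible directions.* We now measure all values on the scale $s$, and fix a solution $u\in(0,M)^n$. The letters $a,b,c,\gamma,\delta$ also denote values at $u$. We impose homogeneous linear conditions on a displacement $d\in\mathbb R^n$, with $d=0$ for constants. They will ensure that $u+d$ is a solution whenever it lies in $(0,M)^n$.

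- For $a\le b$, require $d_a\le d_b$.
- The inequality $c\le S(a,b)$ says $c\le a+b$. Require $d_c\le d_a+d_b$.
- The inequality $S(a,b)\le c$ says $a+b\le c$, because $c<M$. Require $d_a+d_b\le d_c$.
- The inequality $T(a,b)\le c$ says $g(a)+g(b)\ge g(c)$. Require $h(a)d_a+h(b)d_b\le0$, and also $d_c\ge0$ if $c$ is a variable. These conditions suffice because $g$ is convex.
- For $\delta<\gamma$, choose $\eta>0$ with $(1+\eta)\delta<\gamma$, and require $(1+\eta)d_\delta\le d_\gamma$.
- The inequality $c\le T(a,b)$ says $\bar a+\bar b\le\bar c$, where $\bar a=g(a)$, $\bar b=g(b)$ and $\bar c=g(c)<M$. Require
$$\frac{d_c}{\bar c\,h(\bar c)}\le\frac{d_a}{\bar a\,h(\bar a)},\qquad\frac{d_c}{\bar c\,h(\bar c)}\le\frac{d_b}{\bar b\,h(\bar b)}.\tag{4}$$

To see that (4) suffices, write $g(c+d_c)=y\bar c$. For $0<\tau\le\bar c$ put
$$J(\tau)=\frac{g(y\tau)-g(\tau)}{\tau h(\tau)}=\int_y^1\frac{h(r\tau)}{h(\tau)}\,dr .$$
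By the concavity in (G), the integrand is nondecreasing in $\tau$ for $r<1$, and nonincreasing for $r>1$. So $J$ is nondecreasing, whether $y\le1$ or $y>1$.

The left-hand side of (4) equals $J(\bar c)$. Hence $d_a\ge\bar a h(\bar a)J(\bar a)=g(y\bar a)-a$, that is, $g(a+d_a)\le y\bar a$. The same holds for $b$. Therefore $g(a+d_a)+g(b+d_b)\le y\bar c=g(c+d_c)$, as required.

*Step 3: moving to the boundary.* We have imposed $k=2n_T+n_S+n_2+n_1$ conditions. By (3), $2(k-n)=n_T-n_S+n_1\le1$, so $k\le n$. Write the conditions as $Bd\ge0$. Either $B$ has a nontrivial kernel, or it is square and invertible. In both cases there is a solution $d\ne0$.

Follow the ray $u+\theta d$, $\theta\ge0$. If it leaves $(0,M)^n$, its first boundary point is a solution. Indeed, the non-strict inequalities persist by continuity, and the strict one persists by the condition imposed on it. This contradicts our supposition.

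Otherwise $M=\infty$ and $d\ge0$. We claim that in each non-strict inequality, the sum of $d$ over the left entries is at most its sum over the right entries. For the first three types this was required. For $T(a,b)\le c$ we have $d_a=d_b=0$. For $c\le T(a,b)$ we have $c+\theta d_c\le a+\theta d_a$ for all $\theta\geq0$, so $d_c\le d_a$.

If $\gamma$ and $\delta$ are both variables, adding these relations gives $d_\gamma\le d_\delta$. Together with $(1+\eta)d_\delta\le d_\gamma$, this gives $d_\delta=0$. If either is a constant, $d_\delta=0$ is immediate. Letting $\theta\to\infty$ therefore preserves $\delta<\gamma$. The limit is a solution in which some variable has truth value $1$, again a contradiction. ∎

### B. Two-valued quantifiers on finite base sets

**Definition 11.** An *event* is a pair $(A,x)$ with $A\subseteq\mathbf 2^E$ and $x\in\mathbf I^E$. It is *finite* if $E$ is finite. A *valuation*, on all events or on the finite ones, is a function $v$ with values in $\mathbf I$ such that:

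(V1) $v(\varnothing,x)=0$, $v(\mathbf 2^E,x)=1$, and $v(\{1\},p)=p$ when there is a single coordinate;

(V2) $v$ is nondecreasing in $A$;

(V3) $v(\rho^{-1}A,x)=v(A,\tilde\rho x)$ for every layer $\rho$.

It is *uniformly continuous* if for each $\varepsilon>0$ there is $\eta>0$ such that, in any event, changing one grade by at most $\eta$ changes $v$ by at most $\varepsilon$.

**Lemma 12.** If (G) holds, there is a uniformly continuous valuation on the finite events.

**Proof.** A *certificate* of a finite event $(A,x)$ consists of:

- a balanced system with a solution $u$;
- an initial variable $\gamma$ and final variables $\delta$ and $z_e$ $(e\in E)$, all distinct;
- a literal $\ell_e$ of each coordinate $e$, with $u(z_e)=\ell_e(x)$.

Call a Boolean solution *admissible* if $\gamma=1$ and $\delta=0$. We require that, for every admissible solution, the point $\omega$ defined by $\ell_e(\omega)=z_e$ belongs to $A$.

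The *weight* of the certificate is $u(\gamma)-\beta(u(\delta))$, where $\beta(r)=\max_p(S(r,p)-p)$. The function $\beta$ is continuous, $\beta(0)=0$, and $\beta(r)\ge r$. Let $v(A,x)$ be the supremum of the weights of all certificates. Property (V2) is clear.

*Property (V1).* The system $\gamma\le0$ certifies any event with weight $0$. The empty system certifies $\mathbf 2^E$ with weight $1$. The system $\gamma\le z$ certifies $(\{1\},p)$ with weight $p$.

Conversely, a certificate of $\varnothing$ has no admissible solution. Neither has a certificate of $\{1\}$ with negative literal, because its variable $z$ could be raised to $1$. In both cases Lemma 10 gives $u(\gamma)\le u(\delta)$, so the weight is at most $0$.

Given a certificate of $(\{1\},p)$ with positive literal, add $S(\delta,z)\le\delta'$, with $u(\delta')=S(u(\delta),p)$. No Boolean solution has $\delta'<\gamma$. So Lemma 10 gives $u(\gamma)\le S(u(\delta),p)$, and the weight is at most $p$.

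*Property (V3).* It suffices to treat an elementary layer $\rho$. We convert certificates of $(A,\tilde\rho x)$ and of $(A',x)$, where $A'=\rho^{-1}A$, into each other without changing the weight. New variables take the values prescribed by their literals. To check each conversion, restrict an admissible solution to the old system and raise old final variables as indicated. The old and new points then correspond under $\rho$.

Renaming and negation only change labels. For the deletion of $e$, we add an unused variable $z_e$, or cease to designate $z_e$.

Suppose $\rho$ adds a coordinate $e$ with constant value $0$. Starting from $A'$, add a variable $z_e$ with negative literal and the inequality $1\le z_e$. Starting from $A$, cease to designate $z_e$. If its literal is positive, add $z_e\le0$. If it is negative, raise $z_e$ to $1$.

Suppose $\rho$ forms $\omega_e=\omega_a\vee\omega_b$. Starting from $A$, give $a$ and $b$ the sign of $e$. Add $z_e\le S(z_a,z_b)$ if this sign is positive, and $z_e\le T(z_a,z_b)$ if it is negative. In both cases raise $z_e$ to equality. Starting from $A'$, there are three cases up to symmetry.

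1. Both literals are positive. Make $e$ positive and add $S(z_a,z_b)\le z_e$. Raise $z_a$ and $z_b$ to $z_e$.
2. Both literals are negative. Make $e$ negative and add $T(z_a,z_b)\le z_e$. If $z_e=1$, raise $z_a$ and $z_b$ to $1$.
3. The literal of $a$ is positive and that of $b$ is negative. Make $e$ positive and add $z_a\le z_e$. Raise $z_a$ to $z_e$ and $z_b$ to $1$.

*Uniform continuity.* Given $\varepsilon>0$, choose $\theta\in(0,1)$ so that replacing any pair of values $(\gamma,\delta)$ by $(T(\gamma,1-\theta),S(\delta,\theta))$ lowers the weight by at most $\varepsilon$. Since $T$ is Archimedean, $T(r,1-\theta)<S(r,\theta)$ for all $r\in\mathbf I$. By compactness there is $\eta>0$ such that $T(r,1-\theta)\le S(r',\theta)$ whenever $|r-r'|\le\eta$.

To change the value of $\ell_e$ from $r$ to such an $r'$, add new variables and the inequalities
$$\gamma'\le T(\gamma,a),\qquad T(z_e,a)\le y,\qquad y\le S(z_e',b),\qquad S(\delta,b)\le\delta'.$$
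Put $u(a)=1-\theta$, $u(b)=\theta$ and $u(z_e')=r'$, with equality in the first, second and fourth inequalities. In a Boolean solution, $\gamma'=1$ and $\delta'=0$ imply $\gamma=1$, $\delta=0$ and $z_e\le z_e'$. So the primed variables give a certificate for the new grades, and the weight drops by at most $\varepsilon$. The same argument applies with $r$ and $r'$ exchanged. ∎

### C. Arbitrary base sets and semi-fuzzy quantifiers

Let $v$ be a valuation on the finite events. For countable $E$ and compact $K\subseteq\mathbf 2^E$, put
$$v(K,x)=\inf\{v(K|_F,x|_F):F\subseteq E\text{ finite}\},$$
where $K|_F$ is the projection of $K$. By (V2) and (V3), taking the image under a layer cannot decrease $v$. So this definition agrees with the given one when $E$ is finite.

**Proposition 13.** Let $T$ be continuous and Archimedean. Every uniformly continuous valuation $v$ on the finite events extends to a valuation $L$ on all events such that, for countable $E$,
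$$L(A,x)=\sup\{v(K,x):K\subseteq A\text{ compact}\}.\tag{5}$$

The proof is given in the Appendix.

**Proof of Theorem 8.** (i) Take $v$ from Lemma 12 and $L$ from Proposition 13. Define
$$V(A,x)=\frac{L(A,x)+1-L(A^c,x)}2,\qquad\Phi(Q,x)=\int_0^1V(\{Q>\alpha\},x)\,d\alpha.\tag{6}$$
The averaging of a lower and an upper value follows Glöckner's model $\mathcal F_{owa}$ [2].

Since $L(\{0\},p)=L(\{1\},1-p)=1-p$, the function $V$ is a valuation. This gives (a), (b) and (d) of Lemma 7. The integrand is monotone in $\alpha$, so replacing $\{Q>\alpha\}$ by $\{Q\ge\alpha\}$ does not change the integral. Together with $V(A^c,x)=1-V(A,x)$, this gives (c).

(ii) Start instead from $v(A,x)=P_x(A)$, where $P_x$ is the product measure with marginals $x_e$. A finite layer carries $P_x$ to $P_{\tilde\rho x}$, and $P_x(A)$ is $1$-Lipschitz in each grade. So Proposition 13 applies. On a countable set, $v(K,x)=P_x(K)$ for compact $K$. By (5) and inner regularity, $L$ and $V$ equal $P_x$ on Borel sets. Hence (6) is the expectation of $Q$ whenever $Q$ is Borel.

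(iii) Inequality (2) holds for every finite DFS. The convexity of $g$ is a known consequence of (1) (see [8]), and we include the short argument. Let $0<a<b$ and $2b-a<M$. Choose $x,y,z$ with $t(x)=b-a$, $t(y)=b$ and $s(z)=g(a)-g(b)$, so that $t(S(y,z))=a$. Applying $s$ to (1) gives $g(b)\le g(2b-a)+g(a)-g(b)$. Thus the continuous function $g$ is midpoint convex, hence convex.

(iv) Every continuous Archimedean t-norm is conjugate to the product or to the Łukasiewicz t-norm [14]. Rescale the corresponding scheme from (i). ∎

### D. The usual families of t-norms

When $h$ is differentiable, put $\kappa=-\tau h'(\tau)/h(\tau)$, evaluated at $\tau=t(x)$. Condition (G) then says that $\kappa$ is nonnegative and nonincreasing in $x$. The identity $h(t(x))=t'(1-x)/t'(x)$ gives the values of $\kappa$ in Table II. Entries at $\lambda=0$ are understood as limits.

*Table II. Parameters that admit a DFS with negation $1-x$.*

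| Family | $t(x)$ | $\kappa$ | Range |
|---|---|---|---|
| Dombi, $\lambda>0$ | $\left(\frac{1-x}{x}\right)^\lambda$ | $2$ | all $\lambda$ |
| Yager, $\lambda>0$ | $(1-x)^\lambda$ | $\frac{\lambda-1}{\lambda x}$ | $\lambda\ge1$ |
| Schweizer–Sklar, $\lambda\in\mathbb R$ | $\frac{1-x^\lambda}{\lambda}$ | $\frac{1-\lambda}{1-x}\int_x^1r^{-\lambda-1}dr$ | $-1\le\lambda\le1$ |
| Sugeno–Weber, $\lambda>-1$ | $\frac1\lambda\log\frac{1+\lambda}{1+\lambda x}$ | $\frac{\lambda(2+\lambda)\tau}{2+\lambda-(1+\lambda)e^{-\lambda\tau}}$ | $\lambda\ge0$ |

**Corollary 14.** A t-norm of Table II is induced, together with $1-x$, by a DFS on arbitrary base sets if its parameter lies in the stated range. Otherwise this pair is not induced even by a finite DFS.

**Proof.** In the stated ranges $\kappa\ge0$. Monotonicity is clear in the first two rows. In the third row, $\kappa$ is a nonnegative multiple of the mean of a nonincreasing function over $[x,1]$. In the fourth, the denominator is positive and concave for $\tau\ge0$, so $\kappa$ is nondecreasing in $\tau$. Hence Theorem 8(i) applies.

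Outside these ranges $\kappa<0$, which contradicts Theorem 8(iii), except for Schweizer–Sklar with $\lambda<-1$. In that case put $R(x)=s(T(x,x))/s(x)$. Inequality (2) with equal arguments gives $R(x)\le R(S(x,x))$. Iterating in both directions gives $R(0+)\le R(1-)$. But $R(0+)=2^{1/\lambda}>2^\lambda=R(1-)$. ∎

The limit of $\kappa$ as $x\to1$ is invariant under rescalings that preserve $1-x$. So the Yager family alone gives a continuum of schemes, no two of which are rescalings of each other.

**Example 15.** The Archimedean assumption cannot be removed from Theorem 8(iv). Let $T$ be a continuous t-norm whose idempotents are $0$ and the numbers $1/n$. Suppose a finite DFS induces $T$, with any negation $N$. Then $S$ is Archimedean on $[0,N(1/2)]$. On the scale of its generator, the repeated $S$-combinations of $1/n$ are the multiples of a number that tends to $0$. So these combinations are dense in $[0,N(1/2)]$. All of them are idempotents of $T$, a contradiction.

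## V. A DFS that reproduces Zadeh's model

Zadeh's model [5] evaluates a unary quantifier by applying its support function to the $\Sigma$-count $\sum_ex_e$. For $q:\{0,\dots,m\}\to\mathbf I$, let $\bar q$ be the piecewise linear interpolation of $q$.

**Theorem 16.** There is a DFS $\mathcal F^\Sigma$ on arbitrary base sets that induces the Łukasiewicz connectives and has the following property. If $|E|=m$ is finite and $Q(Y)=q(|Y|)$, with $q$ nondecreasing or nonincreasing, then
$$\mathcal F^\Sigma(Q)(X)=\bar q\Big(\sum_{e\in E}x_e\Big).$$

**Proof.** We enlarge Definition 9 by allowing inequalities $a_1+\dots+a_j\le b_1+\dots+b_k$, with ordinary addition and the same restriction on occurrences.

Lemma 10 remains true. Given a solution $u$, fix the variables whose values are $0$ or $1$. Discard the inequalities of the forms $0\le T(a,b)$ and $S(a,b)\le1$. In the others, replace $T(a,b)$ by $a+b-1$ and $S(a,b)$ by $a+b$. We obtain a polytope in the unit cube that contains $u$ and consists of solutions.

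Each column of the coefficient matrix has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such a matrix is totally unimodular, so the vertices of the polytope are Boolean [15, Ch. 19]. The function $\gamma-\delta$ is positive at $u$, hence at some vertex.

The proof of Lemma 12 therefore applies to the enlarged class of certificates. Let $v$ be the resulting valuation, and define $\mathcal F^\Sigma$ by Proposition 13 and (6).

For $1\le k\le m$ put $A_k=\{Y:|Y|\ge k\}$, $\sigma=\sum_ex_e$ and $\theta_k=\min(1,\max(0,\sigma-k+1))$. If $\theta_k>0$, the inequality $\gamma+(k-1)\le\sum_ez_e$ certifies $(A_k,x)$ with weight $\theta_k$.

If $\theta_k<1$, take any certificate of $(A_k,x)$, and let $P$ be its set of coordinates with positive literal. Add $\sum_{e\in P}z_e\le(k-1)+z$, with $u(z)=\theta_k$. In an admissible solution we may raise the $z_e$ outside $P$ to $1$. The resulting point lies in $A_k$ and has $\sum_{e\in P}z_e$ elements, so $z=1$. We have thus obtained a certificate of $(\{1\},\theta_k)$ with the same weight. Hence $v(A_k,x)=\theta_k$ in all cases.

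Negating all coordinates turns $A_k^c$ into $A_{m-k+1}$, so $v(A_k^c,x)=1-\theta_k$. Therefore $V(A_k,x)=\theta_k=\Pr(\xi\ge k)$, where $\xi$ takes values in $\{\lfloor\sigma\rfloor,\lceil\sigma\rceil\}$ and has mean $\sigma$.

For monotone $q$, each set $\{Q>\alpha\}$ is empty, full, or of the form $A_k$ or $A_k^c$. So (6) equals the expectation of $q(\xi)$, which is $\bar q(\sigma)$. ∎

**Example 17.** In [1], the slow convergence of $\mathcal F^A$ is illustrated with all grades equal to $0.5$ and a quantifier that rises linearly from $0$ to $1$ between the proportions $0.5$ and $0.6$. For $m=50,100,500$, the model $\mathcal F^A$ gives $0.260$, $0.195$ and $0.089$. Zadeh's model and $\mathcal F^\Sigma$ give $0$ in all three cases.

Monotonicity cannot be dropped from Theorem 16. On two elements, negating one coordinate turns "exactly one" into its negation. By Lemma 4(b), every DFS with negation $1-x$ gives this quantifier the value $1/2$ at $(1/2,1/2)$. Zadeh's model gives $1$.

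## VI. Characterization of the $\mathcal F^A$ QFM

We first describe the models that appear in the classification. Let $c\in[0,1/2]$, and let $T_0$ be a continuous t-norm on $[0,c]$. If $c=1/2$, let $R=[0,c]$, with $\oplus=\max$ and $\otimes=T_0$. If $c<1/2$, let $R=[0,\infty)$, with the following commutative operations.

- On $[0,c]$ they are $\max$ and $T_0$.
- On $[c,\infty)$ they are ordinary addition and multiplication in the coordinate $(r-c)/(1-2c)$.
- If $r\le c\le r'$, then $r\oplus r'=r'$ and $r\otimes r'=r$.

Both operations are ordinal sums, hence associative. Multiplication by $r\le c$ is a monotone map into $[0,c]$ that is constant above $c$. Multiplication by $r\ge c$ is the identity below $c$ and is linear above $c$. In both cases it preserves $\oplus$. So $R$ is a commutative semiring with zero $0$ and unit $1-c$.

Put $w(p)=\min(p,1-c)$ and $[p]=(w(p),w(1-p))$. The map $p\mapsto[p]$ is a bijection from $\mathbf I$ onto the pairs in $R^2$ whose $\oplus$-sum is the unit. For $c=1/2$, such normalized pairs are familiar from possibilistic decision theory [13].

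**Definition 18.** The finite QFM $\mathcal F^{c,T_0}$ is given, as in Lemma 7, by the function $\Phi$ with
$$[\Phi(Q,x)]=\bigoplus_{Y\subseteq E}\Big(\bigotimes_{e\in Y}w(x_e)\otimes\bigotimes_{e\notin Y}w(1-x_e)\Big)\otimes[Q(Y)].\tag{7}$$
Operations on pairs are componentwise. By distributivity, the two components on the right add up to the unit, so $\Phi$ is well defined.

For $c=0$, formula (7) is the definition of $\mathcal F^A$.

**Theorem 19.** The finite DFSs that have a continuous conjunction and fulfill fuzzy argument insertion are exactly the rescalings of the models $\mathcal F^{c,T_0}$. The conjunction of $\mathcal F^{c,T_0}$ is the ordinal sum of $T_0$ on $[0,c]$, the product on $[c,1-c]$, and the minimum on $[1-c,1]$. In particular, up to rescaling, $\mathcal F^A$ is the only finite DFS with fuzzy argument insertion and a continuous Archimedean conjunction.

**Proof.** *Step 1: the models have the stated properties.* Conditions (a)–(c) of Lemma 7 follow from (7) and the monotonicity of $\oplus$ and $\otimes$. Let $T$ be the stated ordinal sum. For the conjunction of two coordinates with grades $p,q$, formula (7) gives the pair
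$$\big(w(p)\otimes w(q),\ \ w(1-p)\oplus(w(p)\otimes w(1-q))\big).$$
If $\min(p,q)<1-c$, its first component is $T(p,q)<1-c$. Otherwise the pair is $(1-c,\max(1-p,1-q))$. In both cases it equals $[T(p,q)]$.

By duality and distributivity, each elementary layer $\rho$ now carries the weights in (7) for $x$ to those for $\tilde\rho x$. This gives (d). Fuzzy argument insertion follows by summing over the last argument first.

*Step 2: the connectives determine the model.* Let $\mathcal F$ be a finite DFS with continuous $T$ and fuzzy argument insertion. Apply insertion to the quantifier $Q_{\{e\}}$ of Lemma 4. It shows that $\mathcal F(Q)(X)$ is unchanged if we set the grade of $e$ to $0$ and replace $Q$ by
$$Y\mapsto H_{x_e}(Q(Y\cup\{e\}),Q(Y\setminus\{e\})).$$
So unary quantifiers are evaluated by eliminating the coordinates one at a time, in any order. Insertion reduces higher arities to this case. Hence $H$ determines $\mathcal F$.

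The function $H_p$ is nondecreasing and $H_p(x,x)=x$. The negation properties give $H_{N(p)}(x,y)=H_p(y,x)$ and $N(H_p(x,y))=H_p(N(x),N(y))$. Elimination on two coordinates gives $H_p(x,0)=T(p,x)$, $H_p(1,y)=S(p,y)$ and
$$H_p(H_q(x,y),H_q(x',y'))=H_q(H_p(x,x'),H_p(y,y')).\tag{8}$$
As special cases of (8),
$$T(q,H_p(x,y))=H_p(T(q,x),T(q,y)),\qquad S(q,H_p(x,y))=H_p(S(q,x),S(q,y)).\tag{9}$$
In particular,
$$H_p(x,T(x,z))=T(x,S(p,z)).\tag{10}$$
By continuity, every $y\le x$ has the form $T(x,z)$. So $T$ and $N$ determine $H$, and hence $\mathcal F$. It remains to identify $T$ and $N$ up to rescaling.

We use the structure of continuous t-norms [14]. The idempotents form a closed set, and $T(a,x)=\min(a,x)$ for idempotent $a$. Between consecutive idempotents $a<b$, the t-norm is Archimedean, and is either strict or nilpotent. For $x,y\in(a,b)$ we have $T(x,y)<y$. Moreover, $T(x,\cdot)$ is strictly increasing on the part of $[a,b]$ where it exceeds $a$. The dual facts hold for $S$.

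*Step 3: the central interval is symmetric.* Let $o$ be the fixed point of $N$. Let $a\le o\le b$ be the idempotents of $T$ nearest to $o$ on each side, and put $i=N(b)$. We claim that $a=i$. This is clear if $o$ is idempotent. Otherwise $T$ is Archimedean on $[a,b]$ and $S$ is Archimedean on $[i,N(a)]$.

If $a>i$, the repeated $S$-combinations of $a$ converge to $N(a)$. They are idempotents of $T$, so $N(a)$ is one as well. This is impossible, since $o<N(a)<b$.

If $a<i$, choose $x\in(i,b)$ with $T(x,x)>i$. Since $T(x,i)<i$, there is $z\in(i,x)$ with $T(x,z)=i$. Then $S(x,z)>x$, and (10) gives $H_x(x,i)>T(x,x)$. But $i$ is idempotent for $S$, so (9) gives $H_x(x,i)=S(i,H_x(x,0))=T(x,x)$. This contradiction proves the claim. Thus $a$ and $b=N(a)$ are idempotent for both $T$ and $S$.

*Step 4: the outer intervals.* By (8),
$$H_q(H_a(1,q),H_a(0,q))=H_a(q,q)=q.$$
For $q\le a$ we have $H_a(1,q)=S(a,q)=a$ and $H_a(0,q)=T(b,q)=q$. Hence $H_q(a,q)=q$. By (9), $H_q(a,q)=S(q,H_q(a,0))=S(q,q)$. So $S$ is the maximum on $[0,a]$, and $T$ is the minimum on $[b,1]$.

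*Step 5: the central interval is probabilistic.* Suppose $a<b$. If $T$ were nilpotent on $[a,b]$, we could choose $x,z,p\in(a,b)$ with $T(x,z)=a<T(x,p)$. Applying (10) with $z$ and with $a$ would give $T(x,S(p,z))=T(x,p)$. This is impossible, since $S(p,z)>p$. So $T$ and $S$ are strict on $[a,b]$.

On $[a,b]^2$, the operation $H_o$ is symmetric and idempotent, and it satisfies (8) with $p=q=o$. By (10) and strictness, it is continuous and strictly increasing in its smaller argument. By duality under $N$, it is also strictly increasing in its larger argument. Aczél's theorem [12] states that an operation with these properties is the arithmetic mean in a suitable coordinate $\varphi$, an increasing bijection from $[a,b]$ onto $\mathbf I$.

By (8) with $q=o$, each $H_p$ preserves midpoints in this coordinate. Being monotone, it is affine. For $p\in[a,b]$, formula (10) gives $H_p(b,a)=p$. Hence, on $[a,b]$,
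$$\varphi(H_p(x,y))=\varphi(p)\varphi(x)+(1-\varphi(p))\varphi(y).$$
On this interval $T(p,x)=H_p(x,a)$ and $N(p)=H_p(a,b)$. So in the coordinate $\varphi$, the conjunction is the product and the negation is $1-x$.

*Step 6: rescaling.* Take $c=0$ if $a=0$, $c=1/2$ if $a=b$, and $c=1/4$ otherwise. Map $[0,a]$ onto $[0,c]$ by an increasing bijection. If $a<b$, map $[a,b]$ onto $[c,1-c]$ by $c+(1-2c)\varphi$. Extend this map to $[b,1]$ so that it carries $N$ to $1-x$. On the new scale, $\mathcal F$ has the connectives of some $\mathcal F^{c,T_0}$. By Steps 1 and 2, the two models coincide. The conjunction is Archimedean only when $c=0$. ∎

The model $\mathcal M_{CX}$ is standard and fulfills fuzzy argument insertion [2]. On finite base sets it is therefore the case $c=1/2$, $T_0=\min$ of formula (7).

## VII. Limits on infinite base sets

On finite base sets, $\mathcal F^A$ fulfills fuzzy argument insertion and preserves Ruspini partitions [1], [3]. The argument behind the Banach–Tarski paradox [16] shows that no extension keeps either property for all quantifiers.

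**Theorem 20.** Let $\mathcal F$ be a DFS on arbitrary base sets.

(i) $\mathcal F$ does not preserve Ruspini partitions on a countably infinite base set.

(ii) If $\mathcal F$ has a continuous conjunction and fulfills fuzzy argument insertion, then its restriction to finite base sets has $c=1/2$ in Theorem 19. In particular, its conjunction is not Archimedean.

**Proof.** Let $G$ be the free group on two generators. For each $f\in G\setminus\{1\}$, pair each coset $k\langle f^2\rangle$ with $kf\langle f^2\rangle$. This partitions $G/\langle f^2\rangle$ into pairs, and left multiplication permutes the pairs. Let $E$ be the disjoint union, over all $f\neq1$, of these sets of pairs. It is countably infinite.

Identify $\mathbf 2^E$ with the ways of choosing one member of each pair. Then $G$ acts on $\mathbf 2^E$ by permuting and negating coordinates. The action is free, because $f$ exchanges the two members of the pair $\{\langle f^2\rangle,f\langle f^2\rangle\}$.

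It follows that there is no $G$-invariant finitely additive probability $\nu$ on all subsets of $\mathbf 2^E$. Indeed, if $O$ is a set of orbit representatives, then $B\mapsto\nu(BO)$ would be a left-invariant finitely additive probability on all subsets of $G$. No such probability exists [16].

Let $X$ be the fuzzy subset of $E$ whose grades all equal the fixed point of $N$. By Lemma 4(b), the map $Q\mapsto\mathcal F(Q)(X)$ is $G$-invariant.

(i) If Ruspini partitions were preserved, then $\nu(A)=\mathcal F(1_A)(X)$ would be a finitely additive probability, a contradiction.

(ii) Rescale $\mathcal F$ so that it equals $\mathcal F^{c,T_0}$ on finite sets, and suppose $c<1/2$. Put $\varphi(r)=(r-c)/(1-2c)$ and $\Lambda(Q)=\varphi(\mathcal F(\varphi^{-1}\circ Q)(X))$.

Fix $e\in E$. Consider the binary quantifier whose value at $(Y,Z)$ is $\varphi^{-1}(Q_1(Y))$ if $e\in Z$, and $\varphi^{-1}(Q_2(Y))$ otherwise. Evaluate it at $X$ and at the fuzzy set with grade $1/2$ at $e$ and $0$ elsewhere. Inserting the two arguments in both orders and using Lemma 4(c), we get
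$$\Lambda\Big(\frac{Q_1+Q_2}2\Big)=\frac{\Lambda(Q_1)+\Lambda(Q_2)}2 .$$
Since $\Lambda(0)=0$ and $\Lambda(1)=1$, the function $\nu(A)=\Lambda(1_A)$ is an invariant finitely additive probability, a contradiction. ∎

## VIII. Conclusions

The DFS axioms admit every continuous Archimedean conjunction on arbitrary base sets, provided the negation may be chosen. They admit an extension of $\mathcal F^A$, and a scheme that follows Zadeh's model for monotone unary quantitative quantifiers on finite sets. Among finite schemes with a continuous Archimedean conjunction, fuzzy argument insertion determines $\mathcal F^A$ up to rescaling.

Two questions remain open. For the fixed negation $1-x$, our necessary and sufficient conditions agree on the families of Table II, but we do not know whether (1) and (2) suffice for every continuous Archimedean t-norm. Also, the schemes built from certificates are defined by suprema, and we give no general algorithm for evaluating them.

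## Appendix: Extension of valuations to arbitrary base sets

**Proof of Proposition 13.** Write $(A,x)\to(A',x')$ if there is a layer $\rho$ such that either

- $x'=\tilde\rho x$ and $A'\supseteq\rho A$, or
- $x=\tilde\rho x'$ and $A'\supseteq\rho^{-1}A$.

Let $L(A,x)$ be the supremum of $v(K,y)$ over the compact events on countable sets from which $(A,x)$ can be reached in finitely many steps. The empty supremum is $0$.

The identity layer gives (V2). The steps $(A,\tilde\rho x)\to(\rho^{-1}A,x)\to(A,\tilde\rho x)$ give (V3). Formula (5) will show that $L$ extends $v$. Then (V1) follows, using the projection onto $\mathbf 2^\varnothing$ when $E$ is infinite.

The inequality $\ge$ in (5) is clear. For the converse, consider a chain
$$(K,x^0)\to\dots\to(A,x^k)$$
on sets $E_0,\dots,E_k$, which we may take pairwise disjoint. Here $K$ is compact and $E_0,E_k$ are countable. Given $0<\varepsilon<1$, we find a compact $K'\subseteq A$ with $v(K',x^k)\ge v(K,x^0)-\varepsilon$.

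*Step 1: gates and blocks.* Let $W=\bigcup_jE_j$, and let $x\in\mathbf I^W$ collect all the grades. By De Morgan's law, each output of each layer in the chain is described by a *gate* $\Gamma$, that is, an equation between literals
$$\ell_\Gamma(\omega)=\bigvee_{d\in D_\Gamma}\ell_{\Gamma,d}(\omega).$$
Its output and its inputs lie in consecutive sets $E_j$, in either order. The point $x$ satisfies the fuzzy version of this equation. Each coordinate belongs to at most two gates. If $\omega\in\mathbf 2^W$ satisfies all gates and $\omega|_{E_0}\in K$, then $\omega|_{E_k}\in A$.

If $\ell_\Gamma(x)<1$, then $\sum_ds(\ell_{\Gamma,d}(x))=s(\ell_\Gamma(x))<\infty$. So the set $D'_\Gamma$ of inputs with $\ell_{\Gamma,d}(x)>0$ is countable. If $\ell_\Gamma(x)=1$, let $D'_\Gamma$ be a countable set of inputs whose fuzzy disjunction is $1$.

Join the output of each gate $\Gamma$ to the elements of $D'_\Gamma$. All degrees in this graph are countable, so its components are countable. The union of the components that meet $E_0\cup E_k$ is the *main block*. Every other component is a block on its own.

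*Step 2: replacing the gates by closed conditions.* Choose $\varepsilon_\Gamma>0$ so that, in each block, the numbers $2\varepsilon_\Gamma$ of the gates with output in that block add up to at most $\varepsilon$. Let $\eta_\Gamma$ correspond to $\varepsilon_\Gamma$ in the definition of uniform continuity.

Choose a finite set $D''_\Gamma\subseteq D'_\Gamma$ whose fuzzy disjunction is within $\eta_\Gamma$ of $\ell_\Gamma(x)$. If $\ell_\Gamma(x)<1$, require also that the fuzzy disjunction over $D'_\Gamma\setminus D''_\Gamma$ be at most $\eta_\Gamma$. This is possible because the series above converges. Impose the following conditions on $\omega$:

(C1) $\omega_d=x_d$ whenever $x_d\in\{0,1\}$;

(C2) $\ell_\Gamma(\omega)=\bigvee_{d\in D''_\Gamma}\ell_{\Gamma,d}(\omega)$;

(C3) $\ell_{\Gamma,d}(\omega)=0$ whenever $\ell_\Gamma(x)<1$ and $d\in D'_\Gamma\setminus D''_\Gamma$.

These conditions imply every gate. If $\ell_\Gamma(x)=1$, both sides of the gate equal $1$ by (C1) and (C2). Otherwise, all inputs outside $D''_\Gamma$ are false by (C1) and (C3). Each single condition involves finitely many coordinates, all in one block.

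*Step 3: a finite estimate.* Fix a block and finite sets $F_j\subseteq E_j$ inside it. Take a finite family of our conditions involving only coordinates in $\bigcup_jF_j$, and a set $B\subseteq\mathbf 2^{F_0}$. Consider the points $\omega$ on $F_0\cup\dots\cup F_j$ that have $\omega|_{F_0}\in B$ and satisfy the selected conditions on these coordinates. Let $B_j$ be the set of their restrictions to $F_j$. Omitting the grades, which are restrictions of $x$, we claim that
$$v(B_k)\ge v(B)-\varepsilon.\tag{11}$$

Imposing a condition (C1) does not change $v$, by (V3) for the layer that inserts the constant coordinate. The selected conditions (C3) of one gate can be written as a single equation: their finite disjunction equals an auxiliary output. We place that output at the level of the output of the gate, give it grade $0$, and fix its value to $0$. Adding or removing such a coordinate does not change $v$.

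The selected equations between levels $j-1$ and $j$ now form a finite layer $\rho$, with some output set $O$. If its inputs are at level $j-1$, then $B_j$ is obtained from $\rho B_{j-1}$ by adding free coordinates and imposing conditions (C1). If its inputs are at level $j$, then $B_j$ is obtained from $\rho^{-1}(B_{j-1}|_O)$ by imposing conditions (C1).

By (V2) and (V3), these operations would not decrease $v$ if the grades on $O$ were those computed by $\tilde\rho$. The actual grades differ from these in at most two coordinates per gate $\Gamma$, by at most $\eta_\Gamma$ each. So the total loss is at most $\sum2\varepsilon_\Gamma\le\varepsilon$. This proves (11).

*Step 4: compactness.* In a block other than the main one, $F_0=F_k=\varnothing$. Taking $B=\mathbf 2^\varnothing$ in (11) gives $v(B_k)>0$, so $B_k\ne\varnothing$. Thus every finite family of conditions in this block is satisfiable. By compactness, all its conditions are satisfiable together.

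In the main block, let $Z$ be the compact set of points that satisfy all its conditions and whose restriction to $E_0$ lies in $K$. Put $K'=Z|_{E_k}$. Each point of $Z$ can be completed on the other blocks, so $K'\subseteq A$.

Let $F\subseteq E_k$ be finite. By compactness, each of the finitely many points of $\mathbf 2^F\setminus K'|_F$ is already excluded by finitely many conditions together with a finite projection of $K$. So we can choose the data of Step 3, with $B=K|_{F_0}$ and $F\subseteq F_k$, such that $B_k|_F\subseteq K'|_F$. Then
$$v(K'|_F)\ge v(B_k)\ge v(K|_{F_0})-\varepsilon\ge v(K,x^0)-\varepsilon .$$
Taking the infimum over $F$ gives $v(K',x^k)\ge v(K,x^0)-\varepsilon$, which proves (5). ∎
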